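# Beating the Cube-Root Rate for Opportunistic Approachability with Untrusted Type Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In opportunistic approachability, a learner must steer an average vector payoff toward a target that shrinks when the opponent keeps to an unknown subset of its actions. The best published general rate is $T^{-1/3}$, and Marinov et al. (2026) ask whether this is a lower bound or whether $T^{-1/2}$ is attainable. We treat the convex hull of past play as an untrusted belief about the opponent's type and bound the learner's error in terms of the errors of that belief. For an opponent whose action set has dimension $d\ge 3$, this gives the rate $\widetilde O(d\,T^{-(d+1)/(3d-1)})$. Hence **every fixed game admits a rate polynomially faster than $T^{-1/3}$**. A lower bound shows that the gain has the right order: over all games with a $d$-dimensional opponent, the optimal exponent is $1/3+\Theta(1/d)$. The same bounds describe the tradeoff between opportunism and the worst-case approachability rate.

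## 1 Introduction

> "*While we stop to think, we often miss our opportunity.*" — Publilius Syrus

A player who prepares for every possible opponent gives up what it could have won from the actual one. Blackwell's approachability theorem [4] provides such preparation when there are several objectives. If each action of the opponent has a response with payoff in a convex set, the average payoff can be driven to that set at rate $T^{-1/2}$.

Often the opponent uses only a convex subset of its actions, which we call its *type*. A smaller target is then within reach. Bernstein, Mannor and Shimkin [2] showed that it can be approached without knowing the type, and Marinov et al. [13] obtained the rate $T^{-1/3}$. The first open question of [13] asks for either a $T^{-1/2}$ algorithm beyond three dimensions or an $\Omega(T^{-1/3})$ lower bound. We study the following form of it:

*How fast can an unknown type be exploited when the opponent has $d$ degrees of freedom, and at what risk?*

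**Contributions.** We adopt the opportunity-risk tradeoff of Li, Handina, Ren and Wierman [11], who also study a payoff gap as a function of the error in a type belief. Here the belief at round $t$ is the hull $Q_{t-1}$ of the opponent's earlier actions. Its error on the next action $\ell_t$ is

$$\varepsilon_t:=\operatorname{dist}(\ell_t,Q_{t-1}).\tag{1}$$

A strategy is judged by two distances of its average payoff.

*(Missed) opportunity:* the distance to the small target determined by the opponent's actual play.

*Risk:* the distance to Blackwell's worst-case target.

Theorem 3.1 shows that belief errors below a tolerance $g$ cost only about $(g/T)^{1/3}$, however many there are. In dimension $d$, few errors can exceed $g$. Together these facts give the exponent $\frac13+\frac{4}{9d-3}$ of Theorem 4.1, so no fixed game has an $\Omega(T^{-1/3})$ lower bound.

Conversely, Theorem 4.2 constructs games in which securing a fraction $\lambda$ of the opportunity forces risk $\lambda T^{-1/3-O(1/d)}$. For large $d$, this rules out any $T^{-1/2}$ bound whose constant depends only on $d$.

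## 2 Related Work

**Opportunistic Approachability.** The strategy of [2] responds to calibrated forecasts, which leads to rates $T^{-O(1/d)}$. Mannor, Perchet and Stoltz [12] and Marinov et al. [13] instead fix a direction for a block of rounds and solve a scalar problem inside the block. The best general rate in [13] is $O(d_P^{1/3}T^{-1/3})$, where $d_P$ is the learner's dimension. For $d\le2$, they obtain $T^{-1/2}$ by trusting the hull of past play, with a geometric analysis adapted from [15]. They note that this approach does not appear to improve on $T^{-1/3}$ above three dimensions.

Our upper bound takes the blocks and the hull from these works, and the maximin response targets from Bernstein and Shimkin [3]. The new step is a rule inside each block that controls the number and the size of mistakes simultaneously. The cap estimate in Lemma 1 is classical in convex approximation [8].

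**Safe Exploitation.** Ganzfried and Sandholm [9] and Müller et al. [14] exploit weak opponents while protecting a scalar game value. Li et al. [11] prove that mixing a best response with a minimax strategy is Pareto optimal in the worst case over fair normal-form games. Their converse comes from matching pennies. We use their mixture in Theorem 4.1, and the dilemma repeated in Theorem 4.2 resembles theirs.

**Multiscale Lower Bounds.** The tradeoff between $K$ switches and regret $T/\sqrt K$ appears in [5]. Our hidden signs are related to the multiscale walk of [7] and to sign preservation in calibration [16], where a cube-root barrier has also been broken [6]. Reusing coordinates at widely separated scales follows Assouad [1].

## 3 Approachability with Untrusted Type Beliefs

All norms are Euclidean, and $x_+:=\max(x,0)$.

### 3.1 Problem Setting, Opportunity, and Risk

We use the strict setting of [13]. A game consists of:

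- compact convex finite-dimensional action sets $P$ and $L$;
- a bi-affine payoff $u:P\times L\to\mathbb R^k$ with $\|u\|\le1$;
- an arbitrary response function $p^\star:L\to P$.

Write

$$u^\star(\ell):=u(p^\star(\ell),\ell),\qquad S(Q):=\overline{\operatorname{conv}}\{u^\star(\ell):\ell\in Q\},\qquad D:=\operatorname{diam}S(L).$$

Let $d\ge1$ be the affine dimension of $L$. By John's theorem, there are affine coordinates in which $L$ contains the unit ball and lies in the concentric ball of radius $d$. The errors (1) are measured in these coordinates.

The horizon $T\ge2$ is known. In round $t$ the learner chooses $p_t\in P$, possibly at random, and then observes $\ell_t\in L$. Put $Q_t:=\operatorname{conv}\{\ell_1,\dots,\ell_t\}$ and $\bar u_T:=\frac1T\sum_tu(p_t,\ell_t)$.

**Definition 1.** The *(missed) opportunity* and the *risk* of a strategy $\pi$ are

$$\beta(\pi):=\sup_{\ell_1,\dots,\ell_T}\mathbb E\operatorname{dist}(\bar u_T,S(Q_T)),\qquad \delta(\pi):=\sup_{\ell_1,\dots,\ell_T}\mathbb E\operatorname{dist}(\bar u_T,S(L)).$$

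Thus $\beta$ is the opportunistic rate of [13], and $\delta\le\beta$. Our strategies are deterministic, so their guarantees also hold against adaptive opponents.

### 3.2 Motivating Example: Matching Pennies with a Stake

In each of $n$ rounds, the learner places a stake $\alpha\in[0,1]$ on a call $y\in[-1,1]$. The opponent may *probe*, at cost $\eta(1-\alpha)$ to the learner. It may instead *challenge* with a coin $\sigma\in\{\pm1\}$, at cost $\varepsilon\alpha(1-\sigma y)/2$. The coin is the opponent's type, so all challenges must use the same one.

**Impossibility.** Against a deterministic learner, the opponent probes while $\alpha\le1/2$. At the first larger stake, it challenges with $\sigma y\le0$. The learner loses at least $\min(n\eta/2,\varepsilon/4)$.

**Strategy Existence.** Never staking costs at most $n\eta$. Always staking, and copying the coin once it is seen, costs at most $\varepsilon$.

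**Many Copies.** A heuristic calculation explains our rates. Vector payoffs leave room for $K$ consecutive copies with $\eta\approx K^{-1/2}$. Their total cost is about $\min(T/\sqrt K,K\varepsilon)$, which peaks at $\varepsilon^{1/3}T^{2/3}$. The cube-root rate therefore needs many surprises of constant size, and a fixed game cannot supply them.

### 3.3 The Payoff Gap in Terms of Belief Errors

**Theorem 3.1 (Belief-Error Existence).** *For every game and every $g\ge1/T$, there is a deterministic strategy such that, on every sequence,*

$$\operatorname{dist}(\bar u_T,S(Q_T))\le\frac5{\sqrt T}+27\Big(\frac{d\,g\ln^2T}{T}\Big)^{1/3}+\frac1T\sum_{t=2}^T(\varepsilon_t-g)_+ .$$

The strategy uses the parameters

$$M:=6(d+1)\ln T,\quad \Delta:=2Mg,\quad G:=144\,d\,g\ln^2T,\quad n:=\lceil G^{2/3}T^{1/3}\rceil .$$

It plays arbitrarily in round 1 and divides the remaining rounds into blocks of length $n$, the last possibly shorter. It maintains a vector $Z$, initially zero. Each block proceeds as follows.

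1. Set $\omega:=Z/\|Z\|$, or $\omega:=0$ if $Z=0$. Define
$$\Phi:=\{\ell\mapsto\langle\omega,u(p,\ell)\rangle:p\in P\},\qquad v(Q):=\min_{\phi\in\Phi}\max_{\ell\in Q}\phi(\ell).$$
The set $\Phi$ is compact and convex, of dimension at most $d+1$.

2. Suppose round $t$ is the $i$-th round of the block. If $i=1$ or $v(Q_{t-1})>c+\Delta/i$, set the *anchor* $c\leftarrow v(Q_{t-1})$ and begin a new *phase*. In all cases, play an action whose function $\phi_i$ is the centroid of
$$F_i:=\Big\{\phi\in\Phi:\max_{\ell\in Q_{t-1}}\phi(\ell)\le c+2\Delta/i\Big\}.$$

3. After the block, choose $\ell^\circ$ in the current hull to maximize $\min_{\phi\in\Phi}\phi(\ell^\circ)$. Add $\sum_{t\in\text{block}}\big(u(p_t,\ell_t)-u^\star(\ell^\circ)\big)$ to $Z$.

Every member of $F_i$ is nearly minimax for the belief, so a mistake is no larger than the belief error. Choosing the centroid makes mistakes rare within a phase, and each rise of the anchor pays for one more phase. Appendix A gives the proof.

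## 4 Opponents of Bounded Dimension

### 4.1 Preliminaries: How Often a Belief Can Fail

**Lemma 1.** *Every sequence in $L$ satisfies $\sum_{t\ge2}\big(\varepsilon_t/(16d)\big)^{(d+1)/2}\le1$.*

Paying for every belief error in full would give only the rate $T^{-2/(d+1)}$, by Hölder's inequality. Theorem 3.1 lets us pay in full for the large errors alone.

### 4.2 Opportunity-Risk Tradeoff in Dimension $d$

**Theorem 4.1 (Existence).** *Let $d\ge3$, and put*

$$R:=80\,d\,(\ln T)^{2/3}\,T^{-\frac{d+1}{3d-1}}.$$

*Every game with a $d$-dimensional opponent has a strategy $\widetilde\pi$ with $\beta(\widetilde\pi)\le R$. For each $\lambda\in[0,1]$, it also has a strategy $\pi_\lambda$ with*

$$\beta(\pi_\lambda)\le(1-\lambda)D+\lambda R+\frac2{\sqrt T},\qquad\delta(\pi_\lambda)\le\lambda R+\frac2{\sqrt T}.$$

Neither the payoff dimension nor the learner's dimension enters these bounds. As in [11], $\pi_\lambda$ places weight $\lambda$ on the exploitative strategy and $1-\lambda$ on a safe one, here Blackwell's. Lemma 1 and Theorem 4.1 are proved in Appendix B.

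**Theorem 4.2 (Impossibility).** *There are absolute constants $c_0,C>0$ with the following property. For every $d\ge C$ and $T\ge2$, there is a game with a $d$-dimensional opponent and $D=1/2$ such that, for all $\lambda\in(0,1]$ and all strategies $\pi$,*

$$\beta(\pi)\le(1-\lambda)D\quad\Longrightarrow\quad\delta(\pi)\ge\frac{c_0\,\lambda}{d+\ln T}\;T^{-\frac13-\frac Cd}.$$

The proof, in Appendix C, places a copy of the example of Section 3.2 at each leaf of a tree. Its main task is to fit about $T^{2/3}$ distinct probes into $d$ dimensions while losing only a factor $T^{O(1/d)}$ in their strength.

Apart from the additive terms in Theorem 4.1, the mixture is thus Pareto optimal in the worst case over games, up to $T^{O(1/d)}$ and factors polynomial in $d$ and $\ln T$. The two theorems also determine the order of the best gain in the exponent.

**Corollary 4.1 (Optimal Exponent).** *Let $\mathcal E_d(T)$ be the supremum of $\inf_\pi\beta(\pi)$ over games with a $d$-dimensional opponent. For every fixed $d\ge C$, as $T\to\infty$,*

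$$T^{-\frac13-\frac Cd-o(1)}\;\le\;\mathcal E_d(T)\;\le\;T^{-\frac13-\frac4{9d-3}+o(1)} .$$

The short deduction is in Appendix D.

## 5 Case Studies

**Finite Games.** If the opponent plays observed mixtures of $d+1$ pure actions, Theorem 4.1 gives the exponents below. The general bound of [13] has exponent $1/3$ in each case.

| Opponent's pure actions | 5 | 6 | 7 | 11 | 21 |
|---|---|---|---|---|---|
| Exponent | $5/11$ | $3/7$ | $7/17$ | $11/29$ | $21/59$ |

**Security Game.** In each season, a defender faces an observed mixture $\ell_t$ of six attacker behaviors. Let $u(p,\ell)$ list the losses at $k$ sites minus their tolerated levels, normalized so that $\|u\|\le1$. Let $p^\star$ meet all tolerances whenever that is possible.

Suppose each mixture in $Q_T$ can be defended, although perhaps not by one common patrol. Then $S(Q_T)$ lies in the negative orthant. The cumulative excess loss has norm $\widetilde O(T^{4/7})$, whatever the number of sites and patrols. The earlier bound is of order $T^{2/3}$.

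## 6 Concluding Remarks

The cost of opportunism depends on how far the opponent can move from the learner's belief. In finite dimension these moves must shrink, and this breaks the cube-root rate in every fixed game. A multiscale family of matching pennies dilemmas shows that the resulting gain in the exponent has the optimal order, $1/d$.

**Limitations and Future Directions.** We do not determine the exact exponent for any particular $d\ge4$. The constant $C=2^{21}$ from our proof is not optimized. The games in Theorem 4.2 keep $d$ fixed but let their other dimensions grow with $T$, so larger gains may be possible when all dimensions are fixed. The upper bound uses exact centroids, and we make no claim about running time.

## Appendix A: Proof of Theorem 3.1

If $G\ge T$, the claimed bound exceeds 2 and holds trivially. Assume $G<T$, so that $n\le T$.

Fix a block of length $n'$. Let $c_i$ be the anchor used in its $i$-th round, and put $\kappa_i:=c_i+2\Delta/i$. Call that round, with global index $t$, a *mistake* if $\phi_i(\ell_t)>\kappa_i$.

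**Lemma 2.** *Each phase contains at most $M$ mistakes.*

*Proof.* The anchor rule ensures

$$\kappa_i\ge v(Q_{t-1})+\Delta/i\ge v(Q_{t-1})+2T^{-2}.$$

Let $\phi^\circ$ attain $v(Q_{t-1})$. Every function in $\Phi$ takes values in $[-1,1]$ on $L$, so $F_i\supseteq(1-T^{-2})\phi^\circ+T^{-2}\Phi$. With volume taken in the affine hull of $\Phi$,

$$\operatorname{vol}F_i\ge T^{-2(d+1)}\operatorname{vol}\Phi.\tag{2}$$

Within a phase, the hull grows and $\kappa_i$ decreases, so the sets $F_i$ are nested. After a mistake, all later sets of the phase avoid $\{\phi:\phi(\ell_t)\ge\phi_i(\ell_t)\}$. If $\Phi$ is a single point, the phase must therefore end.

Otherwise we use Grünbaum's theorem [10]: a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. At the $j$-th mistake of the phase, we thus have $\operatorname{vol}F_i\le(1-1/e)^{j-1}\operatorname{vol}\Phi$. By (2), $j\le1+4.4(d+1)\ln T\le M$. ∎

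**Lemma 3.** *Each block satisfies*

$$\Big\langle\omega,\sum_{t\in\text{block}}\big(u(p_t,\ell_t)-u^\star(\ell^\circ)\big)\Big\rangle\le G+\sum_{t\in\text{block}}(\varepsilon_t-g)_+ .$$

*Proof.* An affine function bounded by 1 in absolute value on the unit ball is 1-Lipschitz. Since $\phi_i\le\kappa_i$ on $Q_{t-1}$, we have $\phi_i(\ell_t)\le\kappa_i+\varepsilon_t$. Hence

$$\phi_i(\ell_t)\le\kappa_i+g\,\mathbf 1\{\text{mistake}\}+(\varepsilon_t-g)_+ .\tag{3}$$

Suppose the block has $j+1$ phases. A phase beginning at local time $i\ge2$ raises the anchor by more than $\Delta/i$, and $i-1$ rounds precede it. It therefore contributes at least $\Delta/2$ to $\sum_i(c_{n'}-c_i)$. Consequently

$$\sum_i\kappa_i\le n'c_{n'}-j\Delta/2+2\Delta(1+\ln T).$$

Sum (3), apply Lemma 2, and substitute $\Delta=2Mg$. The terms in $j$ cancel, leaving

$$\sum_i\phi_i(\ell_t)\le n'c_{n'}+Mg(5+4\ln T)+\sum_{t\in\text{block}}(\varepsilon_t-g)_+ .$$

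For $T\ge2$, the middle term is at most $G$. Finally, let $Q$ be the hull at the end of the block. Monotonicity of $v$ and the minimax theorem give

$$c_{n'}\le v(Q)=\min_{\phi\in\Phi}\phi(\ell^\circ)\le\langle\omega,u^\star(\ell^\circ)\rangle.\qquad∎$$

Let $Z_e$ be the value of $Z$ after block $e$, and let $W_e\ge0$ be the right side of Lemma 3 for that block. Each increment of $Z$ has norm at most $2n$, so

$$\|Z_e\|^2\le\|Z_{e-1}\|^2+2\|Z_{e-1}\|W_e+4n^2 .$$

By induction, $\|Z_e\|\le2n\sqrt e+W_1+\dots+W_e$. There are at most $2T/n$ blocks. The final vector therefore satisfies

$$\|Z\|\le2\sqrt{2nT}+\frac{2TG}n+\sum_{t\ge2}(\varepsilon_t-g)_+\le3\sqrt T+5G^{1/3}T^{2/3}+\sum_{t\ge2}(\varepsilon_t-g)_+ .$$

Assign the target $u^\star(\ell_1)$ to round 1, and assign to every other round the target $u^\star(\ell^\circ)$ of its block. The average target lies in $S(Q_T)$ and is within $(2+\|Z\|)/T$ of $\bar u_T$. Since $5\cdot144^{1/3}<27$, the theorem follows. ∎

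## Appendix B: Proof of Theorem 4.1

*Proof of Lemma 1.* Rescale by $1/d$, so that $L$ lies in the unit ball $B$. Put $a_t:=\varepsilon_t/(2d)\in[0,1]$. If $a_t>0$, let $e_t$ be the unit vector pointing from the nearest point of $Q_{t-1}$ to $\ell_t$.

Every $x\in Q_{t-1}+B$ satisfies $\langle e_t,x-\ell_t\rangle\le1-2a_t$. The cap

$$\{x\in\ell_t+B:\langle e_t,x-\ell_t\rangle\ge1-a_t\}$$

therefore lies in $(Q_t+B)\setminus(Q_{t-1}+B)$. These caps are disjoint subsets of $2B$, and each contains a cone of height $a_t$ and base radius $\sqrt{a_t}$.

Let $V_j$ be the volume of the $j$-dimensional unit ball, so that $V_d\le2V_{d-1}$. Comparing volumes gives

$$\sum_t\frac{V_{d-1}}d\,a_t^{(d+1)/2}\le2^{d+1}V_{d-1}.$$

Since $d\le2^{(d+1)/2}$, we obtain $\sum_ta_t^{(d+1)/2}\le8^{(d+1)/2}$, which is the claim. ∎

**Part I: Opportunity Bound.** Take $g:=16d\,T^{-4/(3d-1)}\ge1/T$ in Theorem 3.1. By Lemma 1,

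$$\sum_t(\varepsilon_t-g)_+\le g^{-\frac{d-1}2}\sum_t\varepsilon_t^{\frac{d+1}2}\le16d\,T^{\frac{2d-2}{3d-1}} .$$

For $d\ge3$ we have $(d+1)/(3d-1)\le1/2$. Therefore

$$\beta(\widetilde\pi)\le\big(5+27(16d^2\ln^2T)^{1/3}+16d\big)\,T^{-\frac{d+1}{3d-1}}\le R.$$

**Part II: The Mixed Strategy.** Each $\ell\in L$ has a response with payoff in $S(L)$, and all payoffs lie in the unit ball. Blackwell's theorem [4] thus provides a deterministic strategy whose average payoff is within $2/\sqrt T$ of some $s'\in S(L)$.

Simulate that strategy and $\widetilde\pi$ on the observed sequence. Let $\pi_\lambda$ combine their actions with weights $1-\lambda$ and $\lambda$. The average payoff of $\widetilde\pi$ is within $R$ of some $s\in S(Q_T)$.

Since $u$ is affine in $p$, the average payoff of $\pi_\lambda$ is within $\lambda R+2/\sqrt T$ of $\lambda s+(1-\lambda)s'$. This point lies in $S(L)$ and is within $(1-\lambda)D$ of $s$. Both bounds follow. ∎

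## Appendix C: Proof of Theorem 4.2

Set

$$C:=2^{21},\qquad\Lambda:=2^9,\qquad b:=2\Lambda^2-1,\qquad r:=\lfloor(d-4)/2^{19}\rfloor .$$

For $d\ge C$, we have $r\ge3$, $\;2/r\le C/d$ and $\Lambda^r-1\ge80b$. Let $H$ be the least integer with $K:=(b+1)^H\ge T^{2/3}$. Then $H\ge1$ and $K\le2^{19}T^{2/3}$.

### C.1 Hidden signs and guesses

Take a complete tree of depth $H$ in which each internal node has children $0,\dots,b$. Order its $K$ leaves lexicographically. Let $I$ be the set of pairs $(\nu,i)$ with $\nu$ internal and $1\le i\le b$. For depths $q=0,\dots,H-1$, define

$$A_q:=\frac{\Lambda^{H-1-q}}{\sqrt{2K}},\qquad\rho_q:=5^{-\lfloor q/r\rfloor},\qquad\eta:=\frac{A_{H-1}\rho_{H-1}}{32}.$$

For $z\in[-1,1]^I$, let $Az$ be obtained by multiplying each coordinate at depth $q$ by $A_q$. The box $\Xi:=\{Az:z\in[-1,1]^I\}$ lies in the unit ball, because

$$\sum_q(b+1)^{q+1}A_q^2=\tfrac12\sum_q2^{-(H-1-q)}\le1 .$$

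**Signs.** Fix $X\in\{\pm1\}^I$. The sign $X_{\nu,i}$ is *revealed at leaf $J$* if $J$ or an earlier leaf belongs to the subtree of child $i$ of $\nu$. Let $x(J)$ agree with $X$ on revealed coordinates and vanish elsewhere.

Write $x_{q,i}$ for the entries of $x(J)$ at the depth-$q$ ancestor of $J$. If the path to $J$ takes child $j$ there, then $x_{q,i}\ne0$ exactly when $i\le j$. Encode these entries in $rb$ coordinates by

$$w(J)_{a,i}:=\sum_{q\equiv a\ (\mathrm{mod}\ r)}\rho_q\,x_{q,i},\qquad0\le a<r,\ \ 1\le i\le b.$$

Each coordinate has absolute value at most $5/4$.

**Guesses.** A *guess* is a tuple $\theta=(z,\hat z,\tau,y)$, where

$$z\in[-1,1]^I,\quad\hat z\in\{0,\pm1\}^I,\quad\tau\in\{\pm\tfrac12\}^I,\quad y\in\{\pm1\},$$

and $|z-\hat z|\le\frac12$ and $\tau z\ge0$ hold coordinatewise. The set of guesses is compact, and every pair $(z,y)$ extends to a guess.

A guess determines a path $\nu_0,\nu_1,\dots$ from the root. At $\nu_q$ it takes child $j_q$, the number of leading nonzero entries of $(\hat z_{\nu_q,1},\dots,\hat z_{\nu_q,b})$. Call the leaf it reaches $J(\theta)$.

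Let $\mu_{q,i}:=1$ for $i\in\{j_q,j_q+1\}$ and $\mu_{q,i}:=1/b$ otherwise, so that $\sum_{i=1}^b\mu_{q,i}\le3$. Define thresholds

$$m_{q,i}:=\rho_q\tau_{\nu_q,i}+\sum_{q'<q,\ q'\equiv q\ (\mathrm{mod}\ r)}\rho_{q'}\hat z_{\nu_{q'},i}.$$

For $\xi\in\mathbb R^I$, a scalar $\iota$ and $w\in\mathbb R^{rb}$, put

$$\Psi_\theta(\xi;\iota,w):=\sum_{q,i}\mu_{q,i}\,\big(\xi_{\nu_q,i}-A_qz_{\nu_q,i}\big)\big(w_{q\bmod r,\,i}-\iota\,m_{q,i}\big).\tag{4}$$

This expression vanishes at $\xi=Az$. The next lemma shows that it detects a wrong leaf.

**Lemma 4.** *For every $X$, leaf $J$ and guess $\theta$,*

$$\Psi_\theta\big(Ax(J);1,w(J)\big)\ge\eta\,\mathbf 1\{J(\theta)\ne J\}.$$

*Proof.* Let $q_0$ be the first depth at which the paths to $J$ and $J(\theta)$ take different children. If the paths coincide, put $q_0:=H-1$. In both cases, $\nu_q$ is an ancestor of $J$ for all $q\le q_0$.

Let $U_{q,i}$ be the $(q,i)$ term of (4). A *lane* consists of all terms with the same $i$ and the same residue $q\bmod r$. A pair $(q,i)$ is a *mismatch* if $q\le q_0$ and $x_{q,i}\ne\hat z_{\nu_q,i}$. We need two estimates.

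*(a) Suppose $q\le q_0$ and the lane of $(q,i)$ has no mismatch at a smaller depth.* The contributions of smaller depths cancel, so

$$\big|w(J)_{q\bmod r,\,i}-m_{q,i}-\rho_q(x_{q,i}-\tau_{\nu_q,i})\big|\le\rho_q/4 .$$

We have $|x_{q,i}-\tau_{\nu_q,i}|\ge1/2$. Hence the last factor of $U_{q,i}$ has the sign of $x_{q,i}-\tau_{\nu_q,i}$ and has magnitude at least $\rho_q/4$.

Moreover, $(x-z)(x-\tau)\ge0$ whenever $x\in\{0,\pm1\}$, $|z|\le1$, $\tau=\pm\frac12$ and $\tau z\ge0$. Thus

$$U_{q,i}\ge\tfrac14\,\mu_{q,i}A_q\rho_q\,|x_{q,i}-z_{\nu_q,i}|\ge0 .$$

If $(q,i)$ is itself a mismatch, then $|x_{q,i}-z_{\nu_q,i}|\ge1/2$, and so $U_{q,i}\ge\mu_{q,i}A_q\rho_q/8$.

*(b) Suppose $q_1\le q_0$, $q\ge q_1$, and the lane of $(q,i)$ has no mismatch at depths smaller than $q_1$.* Those depths again cancel. The remaining parts of $w(J)_{q\bmod r,i}$ and $m_{q,i}$ each have magnitude at most $5\rho_{q_1}/4$. The factor involving $\xi$ has magnitude at most $2A_q$. Thus

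$$|U_{q,i}|\le5\mu_{q,i}A_q\rho_{q_1}.$$

Consider a lane whose first mismatch is $(q_1,i)$. Apply (a) up to depth $q_1$ and (b) afterwards. Since $\Lambda^r-1\ge80b$ and $1/b\le\mu\le1$, the lane's sum is at least

$$A_{q_1}\rho_{q_1}\Big(\frac{\mu_{q_1,i}}8-\frac5{\Lambda^r-1}\Big)\ge\frac{\mu_{q_1,i}A_{q_1}\rho_{q_1}}{16}.\tag{5}$$

In a lane with no mismatch, the terms with $q\le q_0$ are nonnegative by (a). If $J(\theta)=J$, there are no further terms, and the lemma holds.

Now let $J(\theta)\ne J$. By (b) with $q_1=q_0$, the terms with $q>q_0$ in all lanes without a mismatch sum to at least

$$-15\rho_{q_0}\sum_{q>q_0}A_q\ge-\frac{15A_{q_0}\rho_{q_0}}{\Lambda-1}\ge-\frac{A_{q_0}\rho_{q_0}}{32}.\tag{6}$$

Let $j\ne j_{q_0}$ be the child taken by $J$ at depth $q_0$. If $j<j_{q_0}$, then $(q_0,j_{q_0})$ is a mismatch. If $j>j_{q_0}$, then $(q_0,j_{q_0}+1)$ is one. In either case this mismatch has weight 1.

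The first mismatch $(q_1,i)$ of its lane is either this pair or has $q_1\le q_0-r$. In the latter case, $\mu_{q_1,i}A_{q_1}\ge\Lambda^rA_{q_0}/b\ge A_{q_0}$. By (5), the lane contributes at least $A_{q_0}\rho_{q_0}/16$ in both cases. Adding (6) leaves at least $A_{q_0}\rho_{q_0}/32\ge\eta$. ∎

### C.2 The game

Put $\gamma:=K^{-2/r}$. For each leaf $J$, choose a point $c_J$ in the unit ball of $\mathbb R^r$, with $\|c_J-c_{J'}\|^2\ge\gamma$ for $J\ne J'$. This is possible because, by volume comparison, a maximal $K^{-1/r}$-separated subset of the ball has at least $K$ points.

**The opponent.** Let $L:=[-2,2]^d$. We use $1+rb+(r+3)\le d$ of its coordinates, written $\ell=(\iota,w,\zeta)$, and ignore the rest. Define an affine function of $\xi$ by

$$f_{\theta,\ell}(\xi):=\Psi_\theta(\xi;\iota,w)+\big\langle\zeta,\ (1,\,y,\,c_{J(\theta)},\,\|c_{J(\theta)}\|^2)\big\rangle .$$

It depends linearly on $\ell$.

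Identify each affine function with its coefficient vector. Since $\Xi$ lies in the unit ball, $|f(\xi)|\le\sqrt2\|f\|$ on $\Xi$. The last factors in (4) have magnitude at most $4.5$, so $\|f_{\theta,\ell}\|\le N:=27H+4r$.

Three kinds of actions will be played:

- The *null action* $\ell=0$, for which $f_{\theta,\ell}=0$.
- The *probe* $(1,w(J),0)$.
- The *challenge* $(J,\sigma)$, which has $\iota=0$, $w=0$ and $\zeta=(\frac\gamma2-\|c_J\|^2,-\frac{\gamma\sigma}2,2c_J,-1)$. It gives the constant function
$$f_{\theta,\ell}=\tfrac\gamma2(1-\sigma y)-\|c_{J(\theta)}-c_J\|^2.\tag{7}$$

**The learner.** An action consists of a finitely supported measure $p$ on guesses, with total mass $\alpha\le1$, and a slack $h$. The slack is an affine function with $h\le0$ on $\Xi$ and $\|h\|\le N$. With $f_{p,\ell}:=\int f_{\theta,\ell}\,dp(\theta)$, the payoff is

$$u:=\Big(\frac{f_{p,\ell}-h}{4N},\ \frac{1-\alpha}2\Big).$$

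Formally, $P$ is the set of triples $(\alpha,\ \ell\mapsto f_{p,\ell},\ h)$. It is compact, convex and finite-dimensional, and $u$ is bi-affine with $\|u\|\le1$. We fix a representing measure for each point of $P$.

**The response.** Call $\ell$ *feasible* if some $p$ of mass 1 has $f_{p,\ell}\le0$ on $\Xi$. The response to a feasible $\ell$ is such a $p$ together with $h=f_{p,\ell}$, which gives payoff $(0,0)$. The response to any other $\ell$ is $p=0$ and $h=0$, which gives $(0,\frac12)$.

The null action is feasible, and the action with $\iota=0$, $w=0$, $\zeta=(1,0,\dots,0)$ is not. Hence $S(L)=\{0\}\times[0,\frac12]$ and $D=\frac12$.

**Lemma 5.** *If the opponent plays only null actions, probes, and at most one challenge per leaf, then $S(Q_T)=\{0\}$.*

*Proof.* Given $\xi=Az\in\Xi$, extend $z$ to a guess $\theta$. Choose $y$ to match the coin used at leaf $J(\theta)$, if that leaf was challenged.

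At this $\xi$, null actions and probes have value zero. By (7), a challenge at $J(\theta)$ has value zero, and any other challenge has value at most $\gamma-\gamma=0$. By linearity, $f_{\theta,\ell}(\xi)\le0$ for every $\ell\in Q_T$.

Thus $\max_{\xi\in\Xi}\min_pf_{p,\ell}(\xi)\le0$ for each $\ell\in Q_T$, where $p$ has mass 1. The minimax theorem shows that $\ell$ is feasible. ∎

### C.3 The opponent's strategy

We may assume that $\pi$ is deterministic. Indeed, replace each action by its expectation under the given sequence of past opponent actions. This replaces $\bar u_T$ by its expectation. By Jensen's inequality, neither $\beta$ nor $\delta$ increases.

Draw $X$ uniformly from $\{\pm1\}^I$, and start a pointer at the first leaf. In round $t$, let $J_t$ be the pointer and $(p_t,h_t)$ the learner's action, which is determined by the past. Let $\alpha_t$ be the mass of $p_t$, and let $o_t$ be its mass on guesses with $J(\theta)\ne J_t$. The opponent acts as follows.

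1. If all leaves have been used or $\alpha_t<\lambda/2$, it plays the null action.
2. Otherwise, if $o_t>\gamma\alpha_t/16$, it probes at $J_t$.
3. Otherwise, it challenges at $J_t$ with a coin satisfying $\sigma\int y\,dp_t\le0$, and advances the pointer.

Lemma 5 applies to every resulting sequence. The hypothesis $\beta(\pi)\le(1-\lambda)/2$ and the last payoff coordinate then give $\sum_t\alpha_t\ge\lambda T$. Hence

$$\sum_{t:\ \alpha_t\ge\lambda/2}\alpha_t\ge\lambda T/2.\tag{8}$$

Write $f_t:=f_{p_t,\ell_t}$. Put $Y_t:=0$ in case 1, and $Y_t:=f_t(Ax(J_t))$ otherwise. In case 2, Lemma 4 gives

$$Y_t\ge\eta\,o_t\ge\eta\gamma\alpha_t/16.$$

In case 3, (7) gives

$$Y_t\ge\gamma\alpha_t/2-4o_t\ge\gamma\alpha_t/4.$$

If all $K$ leaves are used, the challenges alone contribute at least $K\gamma\lambda/8$. If they are not, every round counted in (8) contributes at least $\eta\gamma\alpha_t/16$.

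Now $\eta\ge K^{-1/2-1/r}/46$ and $T^{2/3}\le K\le2^{19}T^{2/3}$. For an absolute constant $c_1>0$ and every $X$, it follows that

$$\sum_tY_t\ge\lambda\gamma\min\Big(\frac K8,\frac{\eta T}{32}\Big)\ge c_1\lambda\,T^{2/3-2/r}.\tag{9}$$

It remains to measure these losses at one common point of $\Xi$. The event $\{J_t=J\}$ depends only on the signs revealed at $J$, and on that event so does $f_t$. The other signs remain independent and have mean zero. Since $f_t$ is affine,

$$\mathbb E f_t(AX)=\mathbb EY_t .$$

We also have $h_t(AX)\le0$, and the first component of every point of $S(L)$ is zero. Therefore

$$\delta(\pi)\ge\frac{\mathbb E\big\|\sum_t(f_t-h_t)\big\|}{4NT}\ge\frac{\mathbb E\sum_tf_t(AX)}{4\sqrt2\,NT}\ge\frac{c_1\lambda}{4\sqrt2\,N}\,T^{-1/3-2/r},$$

where the last step uses (9). Since $N=O(d+\ln T)$ and $2/r\le C/d$, the theorem follows. ∎

## Appendix D: Proof of Corollary 4.1

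The upper bound follows from Theorem 4.1, because $\frac{d+1}{3d-1}=\frac13+\frac4{9d-3}$.

For the lower bound, take any strategy in the game of Theorem 4.2. Either $\beta(\pi)>1/4$, or that theorem applies with $\lambda=1/2$ and gives

$$\beta(\pi)\ge\delta(\pi)\ge\frac{c_0}{2(d+\ln T)}\,T^{-1/3-C/d}.\qquad∎$$
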